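\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}

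\title{Tolerant Isomorphism Testing Does Not Require Partial Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Weinstein, and Yoshida showed that isomorphism to a partially symmetric Boolean function is testable with a constant number of queries, and conjectured that essentially no other function has such a tester. A weaker form of the conjecture makes this claim only for \emph{tolerant} testers, which must also accept functions that are close to being isomorphic to the target. We show that the conjecture fails even in this form.

For every $\eta>0$ and all large $n$, we construct a function $f:\{0,1\}^n\to\{0,1\}$ that is nearly as asymmetric as a function can be: each permutation of the variables changes the value of $f$ on at least a $\frac12-\eta$ fraction of the inputs that it moves. Nevertheless, for every $\eps>0$, a non-adaptive algorithm with two-sided error and $O(1/\eps)$ queries distinguishes functions that are $c\eps$-close to an isomorphic copy of $f$ from functions that are $\eps$-far from all copies. The constant $c>0$ and the constant in the query bound depend only on $\eta$.

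The main ingredient is a system of equations in at most $n^{\gamma}$ unknown polynomials of constant degree, for any fixed $\gamma>0$, whose solutions correspond exactly to the $n!$ permutations of the variables. It is a sum-check protocol in which the random challenges are replaced by linear forms in the input.
\end{abstract}

\section{Introduction}

In function isomorphism testing, we are given a complete description of a function $f:\{0,1\}^n\to\{0,1\}$ and query access to a function $g$. We must decide whether $g$ is $f$ with its variables relabeled. For a permutation $\pi$ of $[n]$, let $\pi x$ be obtained from $x$ by moving each coordinate $i$ to position $\pi(i)$, and let $f_\pi(x)=f(\pi x)$. We write $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\iso(g,f)=\min_\pi\dist(g,f_\pi)$.

\begin{definition}[\cite{FKRSS,PRR}]
For $0\le\delta<\eps$, a $(\delta,\eps)$-\emph{tester} for $f$-isomorphism is a randomized algorithm with query access to $g$ that
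\begin{enumerate}[(i)]
\item accepts with probability at least $2/3$ if $\iso(g,f)\le\delta$, and
\item rejects with probability at least $2/3$ if $\iso(g,f)\ge\eps$.
\end{enumerate}
The case $\delta=0$ is standard testing. When $\delta>0$, the tester is \emph{tolerant}.
\end{definition}

The basic question is which functions $f$ have testers whose query complexity does not depend on $n$.

\paragraph{Previous work.}
Fischer et al.~\cite{FKRSS} introduced the problem and gave such testers for symmetric functions and for juntas. Blais and O'Donnell~\cite{BO} proved lower bounds for functions that depend strongly on many variables and also have many irrelevant ones. Alon et al.~\cite{ABCGM} showed that almost every function requires $\Omega(n)$ queries.

A function is $t$-\emph{symmetric} if it is invariant under all permutations of some set of $t$ variables. Blais, Weinstein, and Yoshida~\cite{BWY} showed that isomorphism to any $(n-k)$-symmetric function is testable with $O(k\log k/\eps^2)$ queries. Chakraborty et al.~\cite{CFGM} independently obtained a bound that does not depend on $n$. The former paper proposed that this class is essentially the whole answer.

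\begin{conjecture}[\cite{BWY}]\label{conj}
If $f$ is $\eps$-far from every $(n-k)$-symmetric function, then every tester for $f$-isomorphism makes $\Omega(\log\log k)$ queries.
\end{conjecture}

Several related theorems point in the same direction. Isomorphism to a given dense graph is testable with a constant number of queries essentially only when the graph is close to having a bounded number of vertex types~\cite{Fischer}, and this extends to uniform hypergraphs~\cite{CFGM}. Blais and Yoshida~\cite{BY} characterized the properties that are testable from a constant number of random samples by a form of partial symmetry.

\paragraph{Tolerant testers.}
The hypothesis of Conjecture~\ref{conj} is insensitive to changing $f$ on a vanishing fraction of its inputs. Standard testability need not be. Fischer and Fortnow~\cite{FF} showed that a proof stored in a negligible part of an object can make a hard property easy to test, and the inputs of unusual Hamming weight offer a great deal of such storage. A tolerant tester cannot rely on it. It is therefore natural to restrict the conjecture to tolerant testers, for which the claimed lower bound is weaker. We use the notion studied for isomorphism by Blais et al.~\cite{BCELR}, in which $\delta$ is a constant fraction of $\eps$.

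\paragraph{Our results.}
We show that the class of tolerantly testable functions extends far beyond partial symmetry.

\begin{theorem}\label{thm:main}
For every $0<\eta<1/2$ there is $0<c<1$ such that for all sufficiently large $n$ there is a function $f:\{0,1\}^n\to\{0,1\}$ with the following properties.
\begin{enumerate}[(i)]
\item For every permutation $\pi$, we have $\dist(f,f_\pi)\ge(\frac12-\eta)\Pr_x[\pi x\ne x]$.
\item For every $0<\eps\le1$, there is a non-adaptive $(c\eps,\eps)$-tester for $f$-isomorphism that makes at most $1/(c\eps)$ queries.
\end{enumerate}
\end{theorem}

The constant $\frac12$ is optimal. For any $f$, the average of $\dist(f,f_\pi)$ over all $\pi$ is at most $\frac12$, while the average of $\Pr_x[\pi x\neq x]$ tends to $1$. The function we construct has circuits of polynomial size. We know of no earlier function that is far from partially symmetric and has a constant-query tolerant tester.

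\begin{corollary}\label{cor}
The function $f$ of Theorem~\ref{thm:main} is $(\frac18-\frac\eta4)$-far from every function that is invariant under some permutation other than the identity. In particular, it is this far from being $(n-k)$-symmetric for every $k\le n-2$. Moreover, every $f'$ with $\dist(f,f')\le c\eps/4$ has a $(c\eps/4,\eps)$-tester for isomorphism with $O(1/\eps)$ queries.
\end{corollary}

\begin{proof}
If $\pi$ is not the identity, then $\Pr_x[\pi x\ne x]\ge\frac12$. If also $g=g_\pi$, then $\dist(f,f_\pi)\le2\,\dist(f,g)$. This gives the first claim. For the last claim, run the $(c\eps/2,\eps/2)$-tester for $f$ and use the triangle inequality.
\end{proof}

Thus Conjecture~\ref{conj} is false for tolerant as well as standard testers, and no lower bound that grows with $k$ can replace it. For each fixed small $\eps$, the counterexamples fill a ball of constant radius.

\bigskip
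The Hamming weight of a query is unaffected by relabeling, so a tester can use it as an address. Our function evaluates a different low-degree polynomial on each residue class of $|x|$ modulo an odd number $M$. The difficulty is that almost all of the cube lies in roughly $\sqrt n$ layers. This leaves too few addresses to hold even the $n$ bits of $x$, let alone a proof about them. Yet the tester must detect an error in a single variable, since one transposition already changes $f$ on a constant fraction of its inputs.

We start from the fact that an affine map $\Phi:\F_2^n\to\F_2^n$ that preserves Hamming weight modulo $8$ is a permutation of the coordinates. We split $\Phi(x)$ into blocks, arrange each block as a $d$-dimensional array, and compress every axis by a short matrix whose entries are themselves linear forms in $x$. For a fixed $x$, this discards almost all of the information. As an operation on low-degree polynomials in $x$, however, it is injective (Section~\ref{sec:hash}). This lets us certify $|\Phi(x)|\bmod 8$ one axis at a time, as in the sum-check protocol~\cite{LFKN,Meir}, with a degree bound taking the place of interaction. The resulting system has only $n^{O(1/d)}$ unknowns, and it has exactly one solution for each permutation (Section~\ref{sec:system}). Uniqueness is essential, because the certificate is a part of $f$ that the tester cannot ignore.

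The remaining steps use established tools. In Section~\ref{sec:function} we encode the solution with a linear PCP of proximity and place it in the residue classes. In Section~\ref{sec:test} we test it with queries that are individually close to uniform, which gives tolerance as in~\cite{PRR}.

\section{Hashing with linear forms}\label{sec:hash}

We identify $\{0,1\}$ with $\F_2$. Let $\F$ be a finite field of characteristic $2$, and let $\calA$ be the algebra of functions $\{0,1\}^n\to\F$. The \emph{degree} of such a function is that of its multilinear representation. An \emph{array} is a family of elements of $\calA$ indexed by a product of finite sets, called its \emph{axes}. Its degree is the largest degree of an entry, and the zero array has degree $-\infty$. A matrix acts on an array by multiplication along one axis. Matrices acting along different axes commute.

\begin{definition}
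Matrices $H_1,\dots,H_d$ over $\calA$ are \emph{free} if their entries have degree at most $1$ and the linear parts of all these entries are linearly independent over $\F$.
\end{definition}

The next lemma says that a free matrix loses no information about arrays whose degree is less than its number of rows. It also says that consistent partial compressions come from a single array.

\begin{lemma}\label{lem:hash}
Let $H_1,\dots,H_d$ be free, where $H_j$ is an $L\times s_j$ matrix.
\begin{enumerate}[(a)]
\item If $W$ is a nonzero array with $\deg W<L$, and $H_j$ acts along an axis of $W$ of length $s_j$, then $\deg(H_jW)=\deg W+1$.
\item For each $j\in[d]$, let $Y_j$ be an array with $d$ axes, the $j$th of length $s_j$ and the others of length $L$. Let $H_j$ act along axis $j$. Suppose that $\deg Y_j\le t<L$ for all $j$ and that $H_1Y_1=\dots=H_dY_d$. Then there is an $s_1\times\dots\times s_d$ array $\Phi$ of degree at most $t-d+1$ with $Y_j=\big(\prod_{i\ne j}H_i\big)\Phi$ for all $j$.
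\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=\F[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$. For $P\in\calA$ of degree at most $t$, let $[P]_t\in\Lambda$ be its homogeneous part of degree $t$. If $\deg P'\le t'$, then $[PP']_{t+t'}=[P]_t[P']_{t'}$. In characteristic $2$, every linear form has square zero in $\Lambda$. Hence $\Lambda=\F[y_1,\dots,y_n]/(y_1^2,\dots,y_n^2)$ for every basis $y_1,\dots,y_n$ of the linear forms. By freeness, we may choose the basis so that the entries of the matrices $\bar H_j=[H_j]_1$ are distinct variables $y_i$.

For (a), it suffices to show that $\bar H_j\bar W\ne0$ whenever $\bar W$ is a nonzero homogeneous array over $\Lambda$ of degree less than $L$. By fixing the other indices, we may assume that $\bar W$ is a vector. Take a monomial $\mu$ that occurs in some entry $\bar W[b]$. Since $\deg\mu<L$, some row $l$ of $\bar H_j$ contains no variable of $\mu$. The monomial $\bar H_j[l,b]\,\mu$ then contains exactly one variable from row $l$. Its coefficient in $\sum_{b'}\bar H_j[l,b']\,\bar W[b']$ is therefore the coefficient of $\mu$ in $\bar W[b]$, which is nonzero.

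For (b), we use induction on $t$. When $t=-1$, every $Y_j$ is zero and we take $\Phi=0$. Otherwise, let $\bar Y_j=[Y_j]_t$, so that $\bar T=\bar H_j\bar Y_j$ does not depend on $j$. Write $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_d\otimes\Lambda_0$, where $\Lambda_j$ is generated by the entries of $\bar H_j$ and $\Lambda_0$ by the remaining variables. The space of $L\times\dots\times L$ arrays over $\Lambda$ is
\[
\Lambda_1^L\otimes\dots\otimes\Lambda_d^L\otimes\Lambda_0 .
\]
Let $I_j$ be the image of $\bar H_j:\Lambda_j^{s_j}\to\Lambda_j^L$. For each $j$, the array $\bar T$ lies in the subspace obtained by replacing the $j$th factor with $I_j$. The intersection of these $d$ subspaces is $I_1\otimes\dots\otimes I_d\otimes\Lambda_0$, as one sees by extending a basis of each $I_j$ to a basis of $\Lambda_j^L$. Hence $\bar T=\bar H_1\cdots\bar H_d\bar\Phi$ for some $\bar\Phi$. We may take $\bar\Phi$ to be homogeneous of degree $t-d+1$, and zero if this number is negative.

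The injectivity proved in (a) now gives $\bar Y_j=(\prod_{i\ne j}\bar H_i)\bar\Phi$. Choose an array $\Phi_0$ over $\calA$ of degree at most $t-d+1$ whose part of that degree is $\bar\Phi$. The arrays $Y_j-(\prod_{i\ne j}H_i)\Phi_0$ have degree at most $t-1$ and satisfy the hypothesis of (b). Adding $\Phi_0$ to the array given by induction completes the proof.
\end{proof}

We obtain free matrices from any affine map of large rank, using the argument behind Moore matrices and Gabidulin codes~\cite{Gab}.

\begin{lemma}\label{lem:moore}
Let $r=(r_1,\dots,r_K):\F_2^n\to\F_2^K$ be an affine map whose linear part has rank at least $N$. Let $\theta_1,\dots,\theta_K\in\F$ be linearly independent over $\F_2$, and let $\rho=\sum_\alpha\theta_\alpha r_\alpha$. Then $\rho,\rho^2,\rho^4,\dots,\rho^{2^{N-1}}$ have degree at most $1$, and their linear parts are linearly independent over $\F$.
\end{lemma}

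\begin{proof}
The degree bound follows from $\rho^{2^i}=\sum_\alpha\theta_\alpha^{2^i}r_\alpha$. A dependency among the linear parts would give a nonconstant univariate polynomial of degree at most $2^{N-1}$ that is constant on the image of $\rho$. This image has at least $2^N$ elements, so no such polynomial exists.
\end{proof}

\section{A short system whose solutions are permutations}\label{sec:system}

For a binary vector or array $x$, let $e_t(x)=\binom{|x|}{t}\bmod2$ be the $t$th elementary symmetric polynomial. By Lucas's theorem, $e_1(x)$, $e_2(x)$, and $e_4(x)$ are the last three binary digits of $|x|$. The following lemma rests on the classical fact that weights modulo powers of two determine the parities of intersections.

\begin{lemma}\label{lem:mod8}
If $\Phi:\F_2^n\to\F_2^n$ is affine and $|\Phi(x)|\equiv|x|\pmod 8$ for all $x$, then there is a permutation $\pi$ with $\Phi(x)=\pi x$ for all $x$.
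\end{lemma}

\begin{proof}
For bits $b_0,b_1,b_2,b_3$, we have the integer identity
\[
\sum_{\omega\in\{0,1\}^3}(-1)^{|\omega|}\,(b_0\oplus\omega_1b_1\oplus\omega_2b_2\oplus\omega_3b_3)=\pm4\,b_1b_2b_3 .
\]
Write $\Phi(x)=Ax+a$, and take the same alternating sum of the hypothesis over the points $\omega_1x+\omega_2y+\omega_3z$. This gives $\langle Ax\wedge Ay,Az\rangle=\langle x\wedge y,z\rangle$ over $\F_2$, where $\wedge$ is the coordinatewise product.

Setting $x=y$ shows that $A$ preserves the inner product, and so is invertible. It follows that $\langle Ax\wedge Ay,Az\rangle=\langle A(x\wedge y),Az\rangle$ for all $z$, and hence $Ax\wedge Ay=A(x\wedge y)$. The $n$ columns of $A$ are thus nonzero and have disjoint supports, so $A$ is a permutation matrix. Finally, if $a\ne0$, then some $x$ of weight $1$ has $|\Phi(x)|-|\Phi(0)|=-1$, which contradicts the hypothesis.
\end{proof}

\paragraph{Parameters.}
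Fix an integer $d\ge2$. From now on $n$ is large, and asymptotic notation may hide dependence on $d$ and $\eta$ only. Set
\[
L=4d+4,\qquad s=\lfloor n^{1/(d+3)}\rfloor,\qquad N=dLs .
\]
Partition $[n]$ into $\lfloor n/s^d\rfloor\ge s^3$ blocks of size $s^d$, and fewer than $ds$ further blocks whose sizes are smaller powers of $s$. The number $K$ of blocks is at most $3s^3$. Identify each block $\alpha$ with a box $[s_1]\times\dots\times[s_d]$, where $s_j\in\{1,s\}$, and let $x_\alpha$ be the restriction of $x$ to this box. Let $\F$ be the field with $2^\kappa$ elements, where $\kappa\in\{K,K+1\}$ is odd. Fix $\theta_1,\dots,\theta_K\in\F$ that are linearly independent over $\F_2$.

\paragraph{Matrices.}
Given bits $r_1,\dots,r_K$, let $\rho=\sum_\alpha\theta_\alpha r_\alpha$. Fill $L\times s$ matrices $H_1,\dots,H_d$ with the $N$ entries $\rho^{2^i}$, $0\le i<N$, using each $i$ once. These entries are $\F_2$-linear in $r$. Within a given block, we keep only the first $s_j$ columns of $H_j$. All matrices with subscript $j$ act along axis $j$.

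For an array $W$ with $d$ axes, let $W^{[4]}$ be the array of products $W[\mathbf b^1]W[\mathbf b^2]W[\mathbf b^3]W[\mathbf b^4]$. We view it as having $d$ axes, with the $j$th indexed by the quadruple $(b^1_j,b^2_j,b^3_j,b^4_j)$. Writing $\hat H_j=H_j^{\otimes4}$, we have
\[
(H_1\cdots H_dW)^{[4]}=\hat H_1\cdots\hat H_d\,W^{[4]} .
\]

The \emph{order type} of a quadruple of integers is the list of outcomes ($<$, $=$, or $>$) of its pairwise comparisons. Let $\calO$ be the finite set of order types. Define a matrix $Q_j$ with columns indexed by $[s_j]^4$ and rows indexed by $\calO\sqcup[L]$. Row $o\in\calO$ is the indicator of the quadruples of type $o$. Row $l\in[L]$ has the entry $H_j[l,b]$ in each column $(b,b,b,b)$, and zeros elsewhere.

The order types in the $d$ coordinates determine the lexicographic order of four points. For $1\le t\le4$, let $\calO_t\subseteq\calO^d$ consist of the tuples that give $\mathbf b^1<\dots<\mathbf b^t=\dots=\mathbf b^4$. If $U=Q_1\cdots Q_d\Phi^{[4]}$ and $\Phi^4$ denotes the entrywise fourth power, then
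\begin{align}
U[\mathbf l]&=(H_1\cdots H_d\,\Phi^4)[\mathbf l]\qquad\text{for }\mathbf l\in[L]^d,\label{eq:U1}\\
\sum_{\mathbf o\in\calO_t}U[\mathbf o]&=e_t(\Phi)\qquad\text{if all entries of $\Phi$ are in $\F_2$.}\label{eq:U2}
\end{align}

\paragraph{The system.}
The binary unknowns are $r_1,\dots,r_K$, $E_1,E_2,E_4$, and $u$. Each block $\alpha$ also has its own unknowns over $\F$: scalars $E_{\alpha,1},\dots,E_{\alpha,4}$, and arrays $T,Y_1,\dots,Y_d,S_1,\dots,S_d,U$ with $d$ axes each.
\begin{itemize}
\item The axes of $T$ are indexed by $[L]$, and those of $U$ by $\calO\sqcup[L]$.
\item Axis $j$ of $Y_j$ is indexed by $[s_j]$, and its other axes by $[L]$.
\item Axis $j$ of $S_j$ is indexed by $[s_j]^4$, its earlier axes by $\calO\sqcup[L]$, and its later axes by $[L]^4$.
\end{itemize}
For each block, we impose the equations
\begin{align}
&H_jY_j=T\quad(1\le j\le d),\tag{E1}\\
&\hat H_1S_1=T^{[4]},\qquad \hat H_{j+1}S_{j+1}=Q_jS_j\quad(1\le j<d),\qquad U=Q_dS_d,\tag{E2}\\
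&U[\mathbf l]=T[\mathbf l]\quad(\mathbf l\in[L]^d),\tag{E3}\\
&E_{\alpha,t}=\textstyle\sum_{\mathbf o\in\calO_t}U[\mathbf o]\quad(1\le t\le4),\qquad r_\alpha=E_{\alpha,1}.\tag{E4}
\end{align}
The blocks are joined by the following equations, where $[X^t]$ extracts the coefficient of $X^t$:
\begin{equation}
E_t=[X^t]\prod_\alpha\Big(1+\sum_{i=1}^4E_{\alpha,i}X^i\Big)\quad(t=1,2,4),\qquad u=e_2(r).\tag{E5}
\end{equation}

Write each element of $\F$ as $\kappa$ bits in a fixed basis. The unknowns then consist of $m=O(Ks^4\kappa)=O(s^{10})$ bits, and (E1)--(E5) become equations over $\F_2$ of degree at most $5$. Let $\calV\subseteq\F_2^m$ be their solution set.

We now let the unknowns be functions of $x$. The degree of an $\F$-valued function is the largest degree of its $\kappa$ bits. For a map $G:\F_2^n\to\F_2^m$ and a set $Z\subseteq[n]$ of size $N$, consider these conditions.
\begin{enumerate}[(C1)]
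\item The $r_\alpha$ have degree at most $1$, the $Y_j$ have degree at most $d$, and the $S_j$ have degree at most $4d$.
\item $G(x)\in\calV$ for every $x$.
\item $E_t(x)=e_t(x)$ for every $x$ and $t=1,2,4$.
\item $u(x)=e_2(x)$ for every $x$ supported in $Z$.
\end{enumerate}

The intended solution $G^*$ has $r_\alpha=e_1(x_\alpha)$. In block $\alpha$, it takes $\Phi=x_\alpha$ and
\begin{equation}\label{eq:honest}
T=H_1\cdots H_d\Phi,\qquad Y_j=\Big(\prod_{i\ne j}H_i\Big)\Phi,\qquad S_j=Q_1\cdots Q_{j-1}\hat H_{j+1}\cdots\hat H_d\,\Phi^{[4]}.
\end{equation}
Its other unknowns are defined by (E2), (E4), and (E5). All coordinates of $G^*$ have degree at most $4d+1$. Let $G^*_\pi(x)=G^*(\pi x)$.

\begin{proposition}\label{prop:system}
\
\begin{enumerate}[(a)]
\item Each $G^*_\pi$ satisfies (C1)--(C3). It satisfies (C4) for all but an $O(1/s)$ fraction of the sets $Z$.
\item If $G$ satisfies (C1)--(C4) for some $Z$ of size $N$, then $G=G^*_\pi$ for some $\pi$.
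\item Uniformly in $\pi$, we have $\Pr_x[G^*(\pi x)\ne G^*(x)]\ge\Pr_x[\pi x\ne x]-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Conditions (C1)--(C3) are invariant under permuting the variables, so we check them for $G^*$. In \eqref{eq:honest} we have $\deg Y_j\le d$ and $\deg S_j\le4+(j-1)+4(d-j)\le4d$. Equations (E1) and (E2) hold by construction, and (E3) follows from \eqref{eq:U1}. By \eqref{eq:U2}, $E_{\alpha,t}=e_t(x_\alpha)$, which gives $r_\alpha=E_{\alpha,1}$ and (C3).

If $\pi(Z)$ meets each block at most once, then $|r(\pi x)|=|x|$ for all $x$ supported in $Z$, so (C4) holds. A random $Z$ fails to have this property with probability at most $\binom N2s^d/n=O(1/s)$.

\medskip
(b) \emph{The matrices are free.} Let $R$ be the linear part of $r$, and let $B(y,y')=\sum_{\alpha\ne\beta}y_\alpha y'_\beta$. For $x,x'$ supported in $Z$, conditions (E5) and (C4) give
\[
B(Rx,Rx')=u(x+x')+u(x)+u(x')+u(0)=\sum_{i,j\in Z,\ i\ne j}x_ix'_j .
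\]
Since $N$ is even, the matrix of the form on the right is its own inverse. Hence $R$ has rank at least $N$, and $H_1,\dots,H_d$ are free by Lemma~\ref{lem:moore}.

\emph{Each block comes from an affine array.} Fix a block. By (E1) and Lemma~\ref{lem:hash}(b) with $t=d$, there is an array $\Phi=\Phi_\alpha$ of degree at most $1$ for which $T$ and the $Y_j$ are given by \eqref{eq:honest}.

The matrix $\hat H_j$ acts by applying $H_j$ along four axes in turn. Since $4d+3<L$, Lemma~\ref{lem:hash}(a) shows that $\hat H_j$ is injective on arrays of degree at most $4d$. So (E2) and (C1) determine $S_1,S_2,\dots,S_d$ one after another. The arrays $S_j$ of \eqref{eq:honest} satisfy the same equations and the same degree bound, so they are the ones that occur in $G$. In particular, $U=Q_1\cdots Q_d\Phi^{[4]}$.

\emph{The array is binary.} By (E3) and \eqref{eq:U1}, we have $H_1\cdots H_d(\Phi^4-\Phi)=0$. Applying Lemma~\ref{lem:hash}(a) $d$ times gives $\Phi^4=\Phi$. Since $\kappa$ is odd, $\F$ does not contain $\F_4$, so $\Phi$ takes values in $\F_2$.

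\emph{The arrays form a permutation.} Together, the arrays $\Phi_\alpha$ define an affine map $\Phi:\F_2^n\to\F_2^n$. By \eqref{eq:U2}, (E4), and (E5), we have $E_t=e_t(\Phi)$. Condition (C3) now says that $|\Phi(x)|\equiv|x|\pmod8$, so Lemma~\ref{lem:mod8} gives $\Phi(x)=\pi x$. By (E4), $r_\alpha(x)=e_1((\pi x)_\alpha)$. We have expressed every other unknown in terms of $r$ and $\Phi$ by the formulas that define $G^*$. Thus $G=G^*_\pi$.

\medskip
(c) Let $\Psi$ be the linear map $x\mapsto x+\pi x$. Choose $\min(s,\operatorname{rank}\Psi)$ linearly independent coordinates of $\Psi$, and mark the blocks that contain them. The probability that $\Psi(x)$ is nonzero but vanishes on all marked blocks is at most $2^{-s}$.

The restriction of $\Psi(x)$ to the marked blocks depends on at most $2s^{d+1}$ coordinates of $x$. Condition on any values of these coordinates for which $\Psi(x)_\alpha\ne0$ on some marked block $\alpha$. At most $2s$ blocks of size $s^d$ are now completely fixed. Hence $\rho$ is uniformly distributed on a set of at least $2^{s^3-2s}$ elements.

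If $G^*(\pi x)=G^*(x)$, then $x$ and $\pi x$ give the same matrices $H_j$ and the same array $T$ in block $\alpha$. So $H_1\cdots H_d\Psi(x)_\alpha=0$. The entry $(1,\dots,1)$ of this array is $\sum_{\mathbf b}\Psi(x)_\alpha[\mathbf b]\,\rho^{n_{\mathbf b}}$. The exponents $n_{\mathbf b}$ are less than $2^N$, and they are distinct because their binary expansions differ. Thus $\rho$ is a root of a fixed nonzero polynomial of degree less than $2^N$. This has conditional probability at most $2^{N+2s-s^3}=o(1)$.
\end{proof}

\section{Constructing the function}\label{sec:function}

We now store $G^*$ in a Boolean function. We need two tools, whose proofs are deferred to the appendices.

The first is a code. Suppose that the positions of a binary linear code carry positive weights that sum to $1$, and measure distance using these weights. A random position is \emph{smooth} if the probability of each position is at most a constant times its weight. A \emph{local test} for the code makes a constant number of non-adaptive smooth queries, always accepts codewords, and rejects every word with probability at least a constant times its distance from the code.

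\begin{lemma}\label{lem:code}
There is an absolute integer $C_0\geq1$ with the following property. Let $C\subseteq\F_2^\ell$ be a linear code of relative distance at least $\delta$, where $\ell$ is sufficiently large. Then there are a linear map $\Pi$ on $C$ and weights on the positions of $C^+=\{(y,\Pi(y)):y\in C\}$ such that
\begin{itemize}
\item each of the first $\ell$ positions has weight $1/(2\ell)$, and every position has weight at least $\ell^{-C_0}$;
\item $C^+$ has a local test whose constants depend only on $\delta$.
\end{itemize}
\end{lemma}

This is a strong canonical PCP of proximity, of the kind developed in~\cite{GS,GGK,DGG,Paradise}. We need linearity of $\Pi$, smoothness, and proportional rejection all at once, so Appendix~\ref{app:code} gives a proof by the standard methods.

We now fix $d=200C_0$ and $D=5(4d+1)$. Let $M$ be the largest odd integer that is at most $n^{1/3}$. For $\omega\in\F_2^{D+1}$ and $h=(h_1,\dots,h_{D+1})\in(\F_2^n)^{D+1}$, write $\omega\cdot h=\sum_i\omega_ih_i$. Let $\Xi=\F_2^{D+1}\setminus\{0\}$. The second tool says that $|x|\bmod M$ looks random to polynomials of degree $D$.

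\begin{lemma}\label{lem:layers}
The following estimates hold uniformly.
\begin{enumerate}[(a)]
\item For every fixed $x$ and uniformly random $h$, the vector $(|x+\omega\cdot h|\bmod M)_{\omega\in\Xi}$ takes each value in $\Z_M^\Xi$ with probability $(1+o(1))M^{-|\Xi|}$.
\item For every $F:\F_2^n\to\F_2$ of degree at most $D$ and every $a\in\Z_M$,
\[
\Pr_x[F(x)=1\text{ and }|x|\equiv a]=\big(\Pr_x[F(x)=1]+o(1)\big)/M .
\]
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:layers}, follows the Gowers norm computation of Viola and Wigderson~\cite{VW}.

\paragraph{Probes.}
We reduce the conditions on $G$ to linear queries, as in the Hadamard-based PCP of~\cite{ALMSS}. A \emph{message} is a pair $z=(v,V)$ in the space $\calM=\F_2^m\times(\F_2^{m+1})^{\otimes5}$, which has dimension $O(s^{50})$. Let $\lift(v)=(v,(1,v)^{\otimes5})$. A message is \emph{valid} if it equals $\lift(v)$ for some $v\in\calV$. We write each equation defining $\calV$ as a linear functional of $(1,v)^{\otimes5}$.

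A random \emph{probe} consists of $15$ linear functionals on $\calM$, whose answers on $z$ are as follows.
\begin{enumerate}[1.]
\item The value of a uniformly random linear functional.
\item For uniformly random $a_1,\dots,a_5\in\F_2^{m+1}$, the five values $\langle a_i,(0,v)\rangle$ and the value $\langle a_1\otimes\dots\otimes a_5,V\rangle$.
\item A uniformly random linear combination of the equations of $\calV$, evaluated on $V$.
\item For each $\Delta\in\{1,d,4d\}$, a uniformly random linear combination of the coordinates of $v$ to which (C1) assigns the degree bound $\Delta$.
\item The coordinates $E_1,E_2,E_4,u$ of $v$.
\end{enumerate}
The probe \emph{rejects} $z$ if $\langle a_1\otimes\dots\otimes a_5,V\rangle\ne\prod_i\langle a_i,(1,v)\rangle$ or if the answer in item~3 is nonzero. This can be decided from the answers. Valid messages are never rejected. An invalid message is rejected with probability at least $2^{-5}$, because a nonzero $5$-linear form is nonzero with at least this probability.

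By the Chernoff bound and a union bound over $\calM$, there is a list of $\ell=\Theta(\dim\calM)$ probes such that the following hold for every $z=(v,V)$.
\begin{enumerate}[(P1)]
\item If $z\ne0$, then item~1 has answer $1$ for at least a $\frac12-\frac\eta4$ fraction of the probes.
\item If $z$ is invalid, then at least a $\frac1{64}$ fraction of the probes reject it.
\item If $v$ has a nonzero coordinate with degree bound $\Delta$, then the corresponding answer in item~4 is $1$ for at least a $\frac14$ fraction of the probes.
\end{enumerate}

\paragraph{The function.}
By (P1), the $15\ell$ answers form an injective linear encoding of $z$ with relative distance at least $1/60$. Extending it by Lemma~\ref{lem:code} gives a linear map $\calC:\calM\to\F_2^{\calI}$ and weights $\nu_0$ on its set of positions $\calI$. Define
\[
\nu_1=(1-\tfrac\eta4)\cdot(\text{uniform distribution on the $\ell$ positions of item 1})+\tfrac\eta4\cdot\nu_0 .
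\]
Every weight in $\nu_1$ is $\Omega(s^{-50C_0})$, which is $\Omega(n^{-1/4})$ by our choice of $d$. By rounding the numbers $M\nu_1(p)$, we obtain a map $\sigma:\Z_M\to\calI$ for which
\[
\nu(p):=|\sigma^{-1}(p)|/M=(1+o(1))\,\nu_1(p)\qquad\text{for every }p\in\calI .
\]
The weights $\nu$ and $\nu_0$ are within constant factors of each other. So, with respect to $\nu$, the code $\calC$ still has constant distance and a local test. We use the weights $\nu$ from now on.

Let $P_\pi(x)=\lift(G^*(\pi x))$, and let $P^*=P_{\mathrm{id}}$. These maps have degree at most $D$. Our function is
\[
f(x)=\calC(P^*(x))_{\sigma(|x|)},
\]
where $|x|$ is read modulo $M$. Since $|\pi x|=|x|$, we have $f_\pi(x)=\calC(P_\pi(x))_{\sigma(|x|)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume that $\pi$ is not the identity, so that $\Pr_x[\pi x\ne x]\ge\frac12$. For $p\in\calI$, the function $F_p(x)=\calC(P^*(x)+P_\pi(x))_p$ has degree at most $D$. By Lemma~\ref{lem:layers}(b),
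\[
\dist(f,f_\pi)=\sum_{a\in\Z_M}\Pr_x[F_{\sigma(a)}(x)=1\text{ and }|x|\equiv a]=\Pr_{p\sim\nu,\,x}[F_p(x)=1]+o(1).
\]
By (P1) and Proposition~\ref{prop:system}(c), this is at least $(1-\frac\eta4)(\frac12-\frac\eta4)\Pr_x[\pi x\ne x]-o(1)$. The claim follows for large $n$.
\end{proof}

\section{Tolerant isomorphism testing}\label{sec:test}

We use three standard facts about functions $F:\F_2^n\to\F_2$. A nonzero function of degree at most $t$ is nonzero on at least a $2^{-t}$ fraction of the inputs. A function has degree at most $t$ if and only if all of its \emph{cube sums} $\sum_{\omega\in\F_2^{t+1}}F(x+\omega\cdot h)$ vanish. Finally, for fixed $t$, a uniformly random cube sum is nonzero with probability at least a constant times the distance of $F$ from the functions of degree at most $t$~\cite{AKKLR,BKSSZ}.

A \emph{table} is a function $w:\calI\times\F_2^n\to\F_2$, with \emph{rows} $w(p,\cdot)$ and \emph{columns} $w(\cdot,x)$. We give its entries the weights $\nu(p)2^{-n}$. For $P:\F_2^n\to\calM$ of degree at most $D$, let $w_P(p,x)=\calC(P(x))_p$. Let $\calW$ be the linear code formed by these tables.

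The function $f_\pi$ contains only one entry from each column of $w_{P_\pi}$. Our first task is to recover the others by interpolating inside a residue class. Cubes contained in a single layer have been used for low-degree testing in~\cite{DDGKS,KLMZ}.

\begin{definition}
The \emph{virtual table} of $g:\{0,1\}^n\to\{0,1\}$ is the following random table $w$. Independently for each entry $(p,x)$, choose $a\in\sigma^{-1}(p)$ uniformly. Then choose $h$ uniformly subject to $|x+\omega\cdot h|\equiv a\pmod M$ for all $\omega\in\Xi$, and set
\[
w(p,x)=\sum_{\omega\in\Xi}g(x+\omega\cdot h).
\]
\end{definition}

Such $h$ exist by Lemma~\ref{lem:layers}(a). An algorithm can make these choices when it first needs an entry, at a cost of $|\Xi|=O(1)$ queries to $g$.

\begin{lemma}\label{lem:virtual}
If $g=f_\pi$, then the virtual table is always $w_{P_\pi}$. Moreover, if $(p,x)$ is a smooth random entry that is independent of the choices defining the table, then each query made for $w(p,x)$ equals any given point with probability $O(2^{-n})$.
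\end{lemma}

\begin{proof}
On the residue class $a$, the function $f_\pi$ agrees with the row $w_{P_\pi}(p,\cdot)$. This row has degree at most $D$, so its cube sums vanish. This proves the first claim.

For the second claim, it suffices to take $p\sim\nu$ and $x$ uniform and independent. Then $(a,x)$ is uniform. Fix $\omega_0\in\Xi$ and a point $y$. The query $x+\omega_0\cdot h$ can equal $y$ only if $a\equiv|y|$, which has probability $1/M$. Given this, Lemma~\ref{lem:layers}(a) bounds the probability of querying $y$ by
\[
(1+o(1))M^{|\Xi|}\cdot\Pr\big[x+\omega_0\cdot h=y\text{ and }|x+\omega\cdot h|\equiv a\text{ for all }\omega\in\Xi\big],
\]
where $x$ and $h$ are now uniform and unconstrained. The event $x+\omega_0\cdot h=y$ has probability $2^{-n}$ and leaves $h$ uniform. The other $|\Xi|-1$ points are then $y+(\omega+\omega_0)\cdot h$, with distinct nonzero vectors $\omega+\omega_0$. By Lemma~\ref{lem:layers}(a), they all lie in class $a$ with probability $(1+o(1))M^{1-|\Xi|}$. The product of all these factors is $(1+o(1))2^{-n}$.
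\end{proof}

\begin{lemma}\label{lem:table}
The code $\calW$ has a local test, which we call \textsc{Table-Test}.
\end{lemma}

\begin{proof}
The test checks that a random $(D+1)$-dimensional cube sum vanishes in a row $p\sim\nu$. It also runs the local test of $\calC$ on a uniformly random column. Its queries are smooth, and it accepts every table in $\calW$.

Suppose that it rejects $w$ with probability $\gamma$. We must show that $w$ is $O(\gamma)$-close to $\calW$, and we may assume that $\gamma$ is below a small constant. Replace each row by a nearest function of degree at most $D$. This gives a table $w'$ at distance $O(\gamma)$ from $w$. By smoothness, the column test rejects $w'$ with probability $O(\gamma)$.

Let $q$ be the number of queries of the test of $\calC$, and fix its coins. The indicator that it rejects column $x$ of $w'$ is a function of $q$ rows, so it has degree at most $qD$ in $x$. If it rejects one column, it therefore rejects a $2^{-qD}$ fraction of them. Consequently, \emph{every} column of $w'$ is rejected with probability $O(\gamma)$. So each column $x$ is $O(\gamma)$-close to a codeword $\calC(P(x))$.

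The columns of $w'$ sum to zero over every $(D+1)$-dimensional cube. The codeword $\calC(\sum_\omega P(x+\omega\cdot h))$ thus has weight $O(\gamma)$. It must be zero, because $\calC$ has constant distance. Hence $P$ has degree at most $D$, and $w$ is $O(\gamma)$-close to $w_P$.
\end{proof}

Given a table $w$, let \textsc{Read}$(p,x)$ return $\sum_{\omega\in\Xi}w(p,x+\omega\cdot h)$ for a fresh uniformly random $h$. Suppose that $p$ is smooth, while $x$ is arbitrary and may depend on $p$. Then \textsc{Read} makes smooth queries to $w$, and for every $w_P\in\calW$,
\begin{equation}\label{eq:read}
\Pr[\textsc{Read}(p,x)\ne w_P(p,x)]=O(\dist(w,w_P)).
\end{equation}
We use this in two cases. In the first, $p$ is a specified answer of a uniformly random probe. In the second, $p=\sigma(|x|)$ for a uniform $x$, which is smooth by Lemma~\ref{lem:layers}(b) with $F=1$.

The next procedure checks conditions (C1)--(C4). It needs a constant number of probe answers on messages $P(x)$, and each answer is an entry of $w_P$.

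\begin{algorithm}[ht]
\caption{\textsc{System-Test}$(Z)$}
\begin{algorithmic}[1]
\STATE Choose one of the $\ell$ probes uniformly at random.
\STATE Draw a uniform $x$. Reject if the probe rejects $P(x)$.
\STATE For each $\Delta\in\{1,d,4d\}$, sum the probe's answer for $\Delta$ in item~4 over a uniformly random $(\Delta+1)$-dimensional cube. Reject if the sum is nonzero.
\STATE Draw a uniform $x$. Reject if $E_t(x)\ne e_t(x)$ for some $t\in\{1,2,4\}$.
\STATE Draw a uniform $x$ supported in $Z$. Reject if $u(x)\ne e_2(x)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:systemtest}
Let $P:\F_2^n\to\calM$ have degree at most $D$ and differ from every $P_\pi$. For every $Z$ of size $N$, \textsc{System-Test}$(Z)$ with correct answers rejects $P$ with probability at least $2^{-5D-6}$.
\end{lemma}

\begin{proof}
Suppose first that $P(x)$ is invalid for some $x$. By (P2), at least $1/64$ of the probes reject this message. For each of them, one of its two checks is a nonzero polynomial in $x$ of degree at most $5D$. So Step~2 rejects with probability at least $2^{-5D-6}$.

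Otherwise $P=\lift\circ G$, where $G$ has degree at most $D$ and satisfies (C2). By Proposition~\ref{prop:system}(b), one of the other three conditions fails. If (C1) fails, then some coordinate with degree bound $\Delta$ has a nonzero $(\Delta+1)$-dimensional cube sum. Apply (P3) to the sum of $P$ over this cube. For at least $1/4$ of the probes, the sum in Step~3 is then a nonzero polynomial in $(x,h)$ of degree at most $D$. So Step~3 rejects with probability at least $2^{-D-2}$. If (C3) or (C4) fails, then Step~4 or Step~5 evaluates a nonzero polynomial of degree at most $D$ at a uniform point of its domain, and rejects with probability at least $2^{-D}$.
\end{proof}

We can now give the tester. Here $A$ is a large constant, and the tester rejects as soon as one of its subroutines does.

\begin{algorithm}[ht]
\caption{\textsc{Isomorphism-Test}$(g,\eps)$}
\begin{algorithmic}[1]
\STATE Let $w$ be the virtual table of $g$.
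\STATE Run \textsc{Table-Test} on $w$ independently $\lceil A/\eps\rceil$ times.
\STATE Draw $\lceil A/\eps\rceil$ uniform points $x$. Reject if $g(x)\ne\textsc{Read}(\sigma(|x|),x)$ for one of them.
\STATE Draw a uniformly random set $Z\subseteq[n]$ of size $N$.
\STATE Run \textsc{System-Test}$(Z)$ independently $2^{5D+9}$ times, obtaining the answers from \textsc{Read}.
\STATE Accept.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The algorithm is non-adaptive and makes $O(1/\eps)$ queries.

Suppose that $\iso(g,f)\ge\eps$. We show that the algorithm rejects with probability at least $2/3$ for every fixed outcome $w$ of the virtual table. By \eqref{eq:read}, there is a constant $\beta>0$ such that $\dist(w,w_P)\le\beta\eps$ has two consequences. Each call to \textsc{Read} in Step~3 errs with probability at most $\eps/2$, and all the calls in Step~5 are correct with probability at least $9/10$. There are three cases.
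\begin{itemize}
\item The table $w$ is more than $\beta\eps$-far from $\calW$. By Lemma~\ref{lem:table}, Step~2 rejects with probability at least $2/3$ if $A$ is large enough.
\item We have $\dist(w,w_{P_\pi})\le\beta\eps$ for some $\pi$. Since $w_{P_\pi}(\sigma(|x|),x)=f_\pi(x)$, each point in Step~3 causes rejection with probability at least $\dist(g,f_\pi)-\eps/2\ge\eps/2$. Again a large $A$ suffices.
\item We have $\dist(w,w_P)\le\beta\eps$ for some $P$ that differs from every $P_\pi$. By Lemma~\ref{lem:systemtest}, Step~5 rejects with probability at least $1-e^{-8}-1/10>2/3$.
\end{itemize}

Now suppose that $\dist(g,f_\pi)\le c\eps$. On input $f_\pi$, the virtual table is $w_{P_\pi}$, so Steps~2 and~3 never reject. By Proposition~\ref{prop:system}(a), Step~5 rejects $f_\pi$ with probability $o(1)$. Every access to the table is smooth, and the direct queries in Step~3 are uniform. By Lemma~\ref{lem:virtual}, the probability of querying a point where $g$ and $f_\pi$ differ is thus at most $O(1/\eps)\cdot c\eps$. For a small enough constant $c$, this is at most $1/10$, and the number of queries is at most $1/(c\eps)$. The algorithm then accepts $g$ with probability at least $9/10-o(1)$.
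\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} shows that tolerant testability forces no symmetry on the target function, even approximately. The isomorphic copies of $f$ form a code with $n!$ words and constant relative distance, and membership in this code can be tested locally. Any characterization of the testable functions must include such codes along with the partially symmetric functions.

Two questions remain. First, our tester requires a constant ratio between its two distances, and we have not tried to optimize this ratio. We do not know whether a function that is far from partially symmetric can have constant-query $(\delta,\eps)$-testers for \emph{all} constants $\delta<\eps$. This would amount to estimating $\iso(g,f)$ to any additive error, including for functions $g$ that are only weakly correlated with a copy of $f$.

Second, our tester rejects an exact copy of $f$ with small positive probability, because two elements of $Z$ may fall in the same block. Condition (C4) is the only source of this error. It would be interesting to know whether there is an example like ours in which exact copies are always accepted.

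\appendix

\section{Polynomials on residue classes}\label{app:layers}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Let $\zeta=e^{2\pi\mathrm i/M}$. Fix $x$ and a nonzero $\tau\in\Z_M^\Xi$. The $n$ coordinates are independent, so
\[
\E_h\zeta^{\sum_\omega\tau_\omega|x+\omega\cdot h|}=\prod_{i=1}^n\ \E_{y\in\F_2^{D+1}}\zeta^{\phi_i(y)},\qquad\text{where}\quad \phi_i(y)=\sum_{\omega\in\Xi}\tau_\omega\,\frac{1-(-1)^{x_i+\omega\cdot y}}2 .
\]
For $\omega\in\Xi$, we have $\sum_y\phi_i(y)(-1)^{\omega\cdot y}=\pm2^D\tau_\omega$. Since $M$ is odd, this is nonzero modulo $M$ for some $\omega$. So $\phi_i$ is not constant modulo $M$. Each factor is then an average of $2^{D+1}$ powers of $\zeta$ that are not all equal, and its absolute value is at most $1-\Omega(M^{-2})$. Therefore
\begin{equation}\label{eq:exp}
\Big|\E_h\zeta^{\sum_\omega\tau_\omega|x+\omega\cdot h|}\Big|\le e^{-\Omega(n/M^2)}\le e^{-\Omega(n^{1/3})}.
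\end{equation}
Part (a) follows by Fourier inversion on $\Z_M^\Xi$.

For (b), fix a nonzero $t\in\Z_M$ and let $\psi(x)=\zeta^{t|x|}$. Applying \eqref{eq:exp} with $\tau_\omega=(-1)^{|\omega|}t$ shows that the Gowers norm $\|\psi\|_{U^{D+1}}$ is at most $e^{-\Omega(n^{1/3})}$. This norm bounds the absolute value of the mean, and it is unchanged by multiplication by $(-1)^F$ when $\deg F\le D$. Thus both $\E[\psi]$ and $\E[(-1)^F\psi]$ have absolute value at most $e^{-\Omega(n^{1/3})}$. Now expand
\[
\Pr_x[F(x)=1\text{ and }|x|\equiv a]=\frac1M\sum_{t\in\Z_M}\zeta^{-ta}\,\E_x\Big[\frac{1-(-1)^{F(x)}}2\,\zeta^{t|x|}\Big].
\]
The term $t=0$ gives $\Pr[F=1]/M$, and the other terms contribute $o(1/M)$ in total.
\end{proof}

\section{A linear proof of proximity}\label{app:code}

We prove Lemma~\ref{lem:code} by the composition method of~\cite{ALMSS,BGHSV,GS}. In this appendix, the letters $b,t,u,v,A,B,F,S,Y$ have local meanings. Constants may depend on $\delta$, but the exponents in $\poly$ and $\polylog$ are absolute.

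We use the low-degree test of~\cite{ALMSS} in the following form. There is an absolute constant $C_1$ such that, for every finite field $\K$ with $|\K|\ge C_1\Delta^3$, the distance of a function $\K^t\to\K$ from the polynomials of total degree at most $\Delta$ is at most $C_1$ times the expected distance of its restriction to a random line from the univariate polynomials of degree at most $\Delta$.

\subsection{Reducing to short views}

A \emph{view} $S$ of a code is a sequence of positions, possibly with repetitions, together with a linear code $C_S$ that contains the restriction of every codeword to $S$. Distances within a view are unweighted.

\begin{lemma}\label{lem:views}
Let $C\subseteq\F_2^\ell$ be a linear code of relative distance at least $\delta$, with $\ell$ large. There is a linear map $\Pi:C\to\F_2^{\poly(\ell)}$ with the following property. Give each of the two parts of $C^+=\{(y,\Pi(y)):y\in C\}$ total weight $1/2$, spread uniformly. Then $C^+$ has a list of $\poly(\ell)$ views of a common length $\polylog(\ell)$ such that
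\begin{itemize}
\item each $C_S$ has relative distance at least an absolute constant;
\item a uniformly random entry of a uniformly random view is smooth;
\item every word $w$ satisfies $\dist(w,C^+)=O\big(\E_S\dist(w|_S,C_S)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b=\lceil\log_2\ell\rceil$ and $t=\lceil\log\ell/\log b\rceil\le b$. Take a field $\K$ of characteristic $2$ with $b^{10}\le|\K|<2b^{10}$, so that $|\K|^t=\poly(\ell)$. Fix sets $B_0\subseteq B\subseteq\K$ of sizes $b$ and $b^2$, and distinct points $v_1,\dots,v_\ell\in B_0^t$.

For $y\in\K^\ell$, let $\hat y$ be the polynomial of individual degrees less than $b$ that equals $y_i$ at $v_i$ and vanishes on the rest of $B_0^t$. Its total degree is less than $b^2$. Let $C_\K$ be the $\K$-span of $C$. The space $\{\hat y|_{B^t}:y\in C_\K\}$ is the kernel of some matrix indexed by $B^t\times B^t$. Let $A(u,v)$ be the polynomial of individual degrees less than $b^2$ that extends this matrix.

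Consider tuples $F=(Y,F_0,\dots,F_t)$ of polynomials in $(u,v)\in\K^{2t}$, with $\deg Y<b^2$ and $\deg F_j\le3b^3$. We impose the identities
\begin{equation}\label{eq:sumcheck}
Y(u,v)=Y(0,v),\qquad F_t=A\cdot Y,\qquad F_{j-1}(u,v)=\sum_{\xi\in B}F_j(u,v^{j\to\xi})\quad(j\in[t]),\qquad F_0=0,
\end{equation}
where $v^{j\to\xi}$ is $v$ with its $j$th coordinate replaced by $\xi$. The first three identities determine the $F_j$ from $Y$ and give $F_0=\sum_{v\in B^t}A(u,v)Y(0,v)$. This polynomial has individual degrees less than $|B|$, so it is zero exactly when $Y(0,\cdot)|_{B^t}$ lies in the kernel. Also, $Y(0,\cdot)$ is determined by its values on $B^t$. Hence the solutions of \eqref{eq:sumcheck} are exactly one tuple for each $y\in C_\K$, with $Y(u,v)=\hat y(v)$. This tuple depends linearly on $y$.

For $y\in C$, let $\Pi(y)$ list the values of this tuple at all points of $\K^{2t}$. Each value in $\K^{t+2}$ is encoded by a fixed binary linear code of constant rate and constant relative distance.

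A random view has three parts, which we repeat so that they have equal lengths.
\begin{enumerate}[1.]
\item The encoded values along a random line.
\item The bit $y_i$, for a uniformly random $i\in[\ell]$.
\item The encoded values along a curve of degree at most $2b^3$, chosen as follows. Pick a uniform point $(u,v)$. At fixed parameter values, the curve passes through the $tb^2+2$ points needed to check \eqref{eq:sumcheck} at $(u,v)$, and through $(0,v_i)$. At one further parameter value, it passes through an independent uniform point. The view omits the first $tb^2+3$ parameter values, so each point that it includes is uniform.
\end{enumerate}
The code $C_S$ requires the repetitions to agree and the line part to encode univariate polynomials with the degree bounds of $F$. It also requires the curve part to encode univariate polynomials of degree at most $6b^6$. Their values at the omitted parameters must satisfy \eqref{eq:sumcheck} at $(u,v)$, and must give $Y(0,v_i)$ the value of the bit in part~2. These conditions are $\F_2$-linear. The first two claims of the lemma follow from the construction and from $6b^6=o(|\K|)$.

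For the third claim, let $\gamma=\E_S\dist(w|_S,C_S)$, which we may assume is below a small constant. Replace each encoded value in $w$ by a nearest valid encoding. This changes an $O(\gamma)$ fraction of the bits and defines a function $\tilde F=(\tilde Y,\tilde F_0,\dots,\tilde F_t)$. On a random line, $\tilde F$ has expected distance $O(\gamma)$ from the tuples of univariate polynomials with the required degrees.

By the low-degree test, $\tilde Y$ is $O(\gamma)$-close to a polynomial $Y$ of degree less than $b^2$. Likewise, for every $\lambda\in\K^{t+1}$, the function $\sum_j\lambda_j\tilde F_j$ is $O(\gamma)$-close to a polynomial of degree at most $3b^3$. Distinct polynomials of this degree are far apart, so this polynomial depends linearly on $\lambda$. Write it as $\sum_j\lambda_jF_j$. A point where $(\tilde F_j)_j\ne(F_j)_j$ is a disagreement for at least half of all $\lambda$. Thus $\tilde F$ is $O(\gamma)$-close to $F=(Y,F_0,\dots,F_t)$, and the second part of $w$ is $O(\gamma)$-close to the encoding of $F$.

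The curve part of $w|_S$ now has expected distance $O(\gamma)$ from two encodings of low-degree tuples: the restriction of $F$, and the curve part of a nearest word of $C_S$. These two tuples therefore coincide except with probability $O(\gamma)$. The bit in that nearest word also equals $w_i$ except with probability $O(\gamma)$. It follows that $F$ satisfies \eqref{eq:sumcheck} at most points, and hence everywhere. It also follows that $Y(0,v_i)=w_i$ for all but an $O(\gamma)$ fraction of $i\in[\ell]$.

So $F$ is the tuple of some $y\in C_\K$ that is $O(\gamma)$-close to a binary word. The code $C_\K$ has a binary basis. It is therefore closed under entrywise squaring, and it has the same distance as $C$. The word $y^2-y\in C_\K$ has relative weight $O(\gamma)<\delta$, so it is zero. Hence $y\in C$, and $w$ is $O(\gamma)$-close to $(y,\Pi(y))$.
\end{proof}

\subsection{Composition}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
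Say that a linear code has an \emph{extension of size} $R$ if the conclusion of Lemma~\ref{lem:code} holds for it with all weights at least $1/R$.

Every linear code $C\subseteq\F_2^\ell$ has an extension of size $2^{O(\ell)}$. Let $\Pi(y)$ list the values at $y$ of all linear functionals on $C$, with equal weights. Run the linearity test of~\cite{BLR} on this list. Then choose a random coordinate functional $\lambda_i$ and a uniform functional $\lambda$, and compare $y_i$ with the sum of the entries at $\lambda$ and $\lambda+\lambda_i$. If the rejection probability is $\gamma$, then the list is $O(\gamma)$-close to $\Pi(y')$ for some $y'\in C$, and $y$ is $O(\gamma)$-close to $y'$.

Next, apply Lemma~\ref{lem:views} to $C$, and suppose that every $C_S$ has an extension $\Pi_S$ of size $R$, with common constants. To each word $w\in C^+$, append all the strings $\Pi_S(w|_S)$. Give total weight $1/2$ to $y$, weight $1/4$ to $\Pi(y)$, and weight $1/4$ to the appended strings. The last weight is divided equally among the views, and within each view in proportion to the weights of its extension. The new test chooses a random $S$ and runs the local test of the extension of $C_S$. Its queries are smooth, and it accepts all codewords.

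Suppose that it rejects $(w,(z_S)_S)$ with probability $\gamma$. Then there are words $y_S\in C_S$ such that the expected distance between $(w|_S,z_S)$ and $(y_S,\Pi_S(y_S))$ is $O(\gamma)$. By Lemma~\ref{lem:views}, $w$ is $O(\gamma)$-close to some $w^*\in C^+$. By smoothness, $\E_S\dist(y_S,w^*|_S)=O(\gamma)$. The codes $C_S$ have constant distance, so $y_S=w^*|_S$ except with probability $O(\gamma)$. The whole word is therefore $O(\gamma)$-close to the extension of $w^*$. Thus $C$ has an extension of size $\poly(\ell)\cdot R$.

Applying this step once gives extensions of size $2^{\polylog(\ell)}$. Applying it a second time gives extensions of size $\poly(\ell)\cdot2^{\poly(\log\log\ell)}$, which is at most $\ell^{C_0}$ for an absolute constant $C_0$.
\end{proof}

\end{document}
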